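# The Cost of Numerical Tolerance for Random Matrices with Low-Rank Mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** Athreya et al. studied $n\times n$ matrices with bounded independent noise whose mean has fixed rank $d$ and eigenvalues of order $n$. They showed that a residual tolerance just below $n^{-1/2}$ loses no statistical accuracy. We determine what this tolerance costs in exact matrix–vector products as $n\to\infty$. In the worst case over their model, $2d+1$ adaptive products are necessary and sufficient. Krylov methods with Gaussian starting vectors need $3d$, and algorithms that evaluate their residual exactly need $3d+1$.

We also prove a finer law when the mean has equal, known eigenvalues and a uniformly random range, and the noise is i.i.d. with a smooth density. If an algorithm multiplies by blocks of fixed widths $b_1,\dots,b_r$, its best possible eigenspace error is of order $n^{-(L-1)/2}$, provided $1\le L<3$. Here $L$ is the largest least eigenvalue of a sum of projections of $\mathbb R^d$ with ranks at most $b_1,\dots,b_r$. For these matrices, two passes cannot meet the tolerance, three passes need $3d$ products, and four passes need only $2d+1$.

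## 1. Introduction

An eigensolver applied to noisy data has done enough once its numerical error is below the statistical error. The purpose of stopping there is to save work, and for large matrices most of the work is in multiplying the matrix by vectors. We ask how many of these products a statistically chosen tolerance can save.

Let $A$ be a symmetric random matrix with independent entries and bounded noise. Suppose that its mean $P$ has rank $d$ and nonzero eigenvalues of order $n$. Athreya et al. [2] showed that the leading eigenspaces of $A$ and $P$ are at distance of order $n^{-1/2}$. They proposed accepting approximate eigenvectors $\hat U$ and eigenvalues $\hat S$ when

$$\frac{\|A\hat U-\hat U\hat S\|}{\|A\|}+\|\hat S^{-1}\|\le\epsilon, \tag{1}$$

with $\epsilon$ of slightly smaller order than $n^{-1/2}$. In one of their simulations this halves the number of iterations. Their theorems do not address the cost of reaching (1).

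Zhang and Tang [20] later found sharp thresholds for the number of iterations that randomized subspace iteration needs in such models. For arbitrary adaptive algorithms, the closest lower bound is that of Simchowitz, El Alaoui and Recht [16]. It assumes Gaussian noise and is sharp up to a constant factor. At the present signal strength its order is $d$, so the whole question lies in that constant. The bounds of [3, 19] for low-rank approximation and of [9] for rounds of adaptivity also leave constant or logarithmic factors open. The reduction of adaptive algorithms to block Krylov methods [7] requires rotational invariance and can square the number of products.

Our main result gives the exact exponent of the error. Suppose that an algorithm makes $r$ passes over $A$ and multiplies $b_t$ vectors in pass $t$. Define

$$L(b)=\max\lambda_{\min}(\Pi_1+\dots+\Pi_r), \tag{2}$$

where $\Pi_t$ ranges over the orthogonal projections of $\mathbb R^d$ of rank $\min(b_t,d)$. For the flat model of Section 2, which has equal signal eigenvalues and smooth bounded noise, the optimal error is of order $n^{-(L(b)-1)/2}$ whenever $1\le L(b)<3$. In particular, the exponent does not depend on the order of the passes.

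When products are taken one at a time, $k\ge d$ of them give $L=k/d$. For $2d\le k\le3d$ we attain the resulting bound throughout the model of [2], with no knowledge of the spectrum. Hence their tolerance costs exactly $2d+1$ products in the worst case. For $d\ge2$, no Krylov method with Gaussian starting vectors attains this count. Evaluating (1) exactly raises the cost to $3d+1$. In the flat model, that is also the cost of every tighter tolerance $\epsilon\gg1/n$.

Several ideas come from earlier work. We follow [16] in tracking the overlap of the queries with a planted subspace and in treating the output as further queries. We control the overlap by a Stein-type integration by parts, which does not need Gaussian noise. The role of the score function in non-Gaussian spiked models is known from [14]. We pass from products of matrices to sums by the theorem of Klyachko [10], in the real form of Alekseev, Meinrenken and Woodward [1]. Sums of projections equal to a scalar, or tight fusion frames, are classified in [5, 12]. The effect of small eigenvalue gaps on small-block Krylov methods, including gaps created by random perturbation, is studied in [6, 11, 13].

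Section 2 describes the matrices and the algorithms. Section 3 states the lower bounds, and Section 4 the matching upper bounds. Section 5 combines them to find the cost of (1), and Section 6 gives examples. The proofs are in Appendix A.

## 2. Setting and notation

We write $|v|$ for Euclidean length, $\|\cdot\|$ for the spectral norm, and $\sigma_j(\cdot)$ for the $j$th largest singular value. The following model and assumption are those of [2].

**Model 2.1** (LPSM). The matrix $A=P+E$ is symmetric. Its entries on and above the diagonal are independent, and each lies in an interval of fixed length. The mean $P$ is positive semidefinite of fixed rank $d$.

**Assumption 2.2.** The nonzero eigenvalues of $P$ and the sums $\sum_j\operatorname{Var}(A_{ij})$ lie between two positive constant multiples of $n$.

Assumption 2.2 is in force for every LPSM matrix below. Let $U_P$ and $U_A$ be the $n\times d$ matrices of leading eigenvectors of $P$ and $A$. For $n\times d$ matrices with orthonormal columns, put

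$$\operatorname{dist}(\hat U,U)=\|(I-\hat U\hat U^\top)U\|.$$

This is equivalent to the Procrustes distance used in [2]. The next assumption is used only where it is named.

**Assumption 2.3.** The off-diagonal variances are bounded below by a positive constant, and the largest row norm of $U_P$ tends to zero.

Our lower bounds concern the following matrices.

**Model 2.4** (Flat model). Let $A=nUU^\top+E$, where $U$ is uniform among $n\times d$ matrices with orthonormal columns. The entries $E_{ij}$, $i\le j$, are i.i.d. and independent of $U$. Their fixed density $f$ is even, compactly supported and $C^1$, with $\int|f'/f|^4f<\infty$.

An example is $f(x)\propto(1-x^2)_+^4$. Given $U$, the flat model is an LPSM model. It satisfies Assumption 2.3 on an event of probability tending to one.

**Definition 2.5.** A *schedule* is a tuple $b=(b_1,\dots,b_r)$ of nonnegative integers that does not depend on $n$. In pass $t$, an *algorithm with schedule $b$* chooses an $n\times b_t$ query matrix $Q_t$ and receives $AQ_t$ exactly. Each query is a measurable function of the earlier answers and an independent random seed. So is the output, which consists of an $n\times d$ matrix $\hat U$ with orthonormal columns and a diagonal matrix $\hat S$.

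An algorithm *with $k$ products* has the schedule $(1,\dots,1)$ of length $k$. It can simulate any method that multiplies at most $k$ vectors in total. An algorithm is *checked* if the columns of $\hat U$ lie in the span of its queries, so that it knows $A\hat U$.

**Remark 2.6.** A lower bound in exact arithmetic needs some regularity of the noise, because the single query $(1,2,4,\dots,2^{n-1})^\top$ reveals a $0/1$ matrix. Our lower bounds therefore concern the worst case over LPSM matrices. The upper bounds allow discrete noise.

**Definition 2.7.** For nonnegative random variables, $X\lesssim Y$ means that for every $\eta>0$ there is a $C$ with $\mathbb P(X\le CY)\ge1-\eta$ for all large $n$. We define $\gtrsim$ and $\asymp$ accordingly, and $O_{\mathbb P}(Y)$ is a term of norm $\lesssim Y$. Constants may depend on $d$, the schedule and the constants of the model. In lower bounds they do not depend on the algorithm.

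An algorithm has *accuracy $\varepsilon$* if $\|\hat S^{-1}\|\lesssim1/n$ and

$$\operatorname{dist}(\hat U,U_A)+\|A\hat U-\hat U\hat S\|/\|A\|\lesssim\varepsilon .$$

## 3. Lower bounds for eigendecompositions of LPSM matrices

We begin with the bound for a given schedule. The results of this section are proved in Appendices A.2 and A.3.

**Theorem 3.1.** *Let $A$ follow the flat model, and suppose $1\le L(b)<3$. Every algorithm with schedule $b$ satisfies*

$$\operatorname{dist}(\hat U,U_A)\gtrsim n^{-(L(b)-1)/2}.$$

For products taken one at a time, we can go beyond $L=3$. Put

$$\varepsilon_k=\begin{cases}n^{-(k-d)/(2d)},&d\le k\le3d,\\ n^{-1-(k-3d)/2},&k\ge3d.\end{cases}$$

**Theorem 3.2.** *Let $A$ follow the flat model, and fix $k\ge d$. The following hold for every algorithm with $k$ products.*

*(a) $\operatorname{dist}(\hat U,U_A)\gtrsim\varepsilon_k$.*

*(b) If $k\le3d$ and the algorithm is checked, then $\operatorname{dist}(\hat U,U_A)\gtrsim n^{-1/2}$.*

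*(c) If $k\le2d$, then for every $K$ there is a $c>0$ such that $\mathbb P[\operatorname{dist}(\hat U,U_P)\ge Kn^{-1/2}]\ge c$ for all large $n$.*

Part (c) shows that stopping at $2d$ products has a statistical cost. With probability bounded away from zero, the estimation error exceeds that of $U_A$ by any prescribed factor.

A *Krylov method with $k$ products* draws a fixed number of independent standard Gaussian vectors $g_i$. It chooses depths $k_i\ge0$ with $\sum_ik_i\le k$, possibly adaptively. Its output lies in the span of the vectors $A^jg_i$, $0\le j\le k_i$. This class contains subspace iteration, block Lanczos with any fixed block size, and implicitly restarted single-vector Lanczos.

**Theorem 3.3.** *In the flat model, every Krylov method with at most $3d-1$ products satisfies $\operatorname{dist}(\hat U,U_A)\gtrsim n^{-1/2}$.*

## 4. Upper bounds for eigendecompositions of LPSM matrices

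From now on $\theta=\sqrt n$ and $M=A/\theta$. Let $G$ be an $n\times d$ matrix with independent $N(0,1/n)$ entries. The results of this section are proved in Appendices A.4 and A.5.

Our first algorithm is a subspace iteration that multiplies only part of its block in each pass:

$$Y_0=G,\qquad Y_t=Y_{t-1}(I-\Pi_t)+MY_{t-1}\Pi_t. \tag{3}$$

Here $\Pi_t$ is a $d\times d$ orthogonal projection of rank $\min(b_t,d)$, so pass $t$ takes at most $b_t$ products. The output $\hat U$ is an orthonormal basis for the range of $Y_r$.

**Theorem 4.1.** *Let $A$ be an LPSM matrix with $P=\rho U_PU_P^\top$, where $\rho$ is known. Suppose $1\le L(b)\le3$. There are projections $\Pi_t$, depending only on $n,d,\rho$ and $b$, for which (3) with $\hat S=\rho I$ has accuracy $n^{-(L(b)-1)/2}$.*

Thus Theorem 3.1 is sharp for every schedule that it covers.

Our second algorithm needs no information about the spectrum. Fix $k\ge2d$, and put $\gamma=\theta^{k/d-2}$ and $Y_0=MG$. For $t=0,\dots,k-d-1$, draw $\xi_t\sim N(0,I_{d+t})$ and set

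$$x_t=Y_t\,(I+\gamma^{-2}Y_t^\top Y_t)^{-1/2}\xi_t,\qquad Y_{t+1}=[\,Y_t,\ Mx_t\,]. \tag{4}$$

The output spans the $d$ leading left singular vectors of $Y_{k-d}$, and Lemma A.6 supplies $\hat S$.

The query $x_t$ is a random combination of earlier answers, with its size in each direction capped at about $\gamma$. The cap keeps directions that are already accurate from absorbing further work. This is a multiplicative relative of the greedy frame construction in [8].

**Theorem 4.2.** *Let $A$ be an LPSM matrix.*

*(a) For fixed $k\ge2d$, algorithm (4) uses $k$ products and has accuracy $n^{-(k-d)/(2d)}$.*

*(b) If Assumption 2.3 holds and $k\ge3d$ is fixed, a single-vector Krylov method with $k$ products has accuracy $\varepsilon_k$.*

**Remark 4.3.** Unit-norm tight frames give $L(1,\dots,1)=k/d$ for $k\ge d$. Hence $\varepsilon_k$ is the optimal error in the flat model for every fixed $k\ge d$. Each product gains a factor $n^{1/(2d)}$ until the error is $1/n$, and a factor $n^{1/2}$ afterwards. The change occurs when the algorithm can resolve the gaps that the noise opens between the signal eigenvalues.

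## 5. Optimal cost of numerical tolerance

Say that an algorithm *succeeds* if its output satisfies (1) with probability tending to one. Say that it *fails* if this probability tends to zero. The results of this section are proved in Appendix A.6.

**Theorem 5.1.** *Suppose $n^{-1/2-1/(2d)}\ll\epsilon\ll n^{-1/2}$, as holds in probability for the choice $\epsilon=1/(\log\log n\,\sqrt{\|A\|})$ of [2]. In each row below, some algorithm with the stated number of products succeeds on the stated matrices. Every algorithm of that class with fewer products fails in the flat model.*

| Class of algorithms | Products | Succeeds on |
|---|---|---|
| Unrestricted | $2d+1$ | all LPSM matrices |
| Four passes | $2d+1$ | LPSM matrices with $P=\rho U_PU_P^\top$, $\rho$ known |
| Three passes | $3d$ | all LPSM matrices |
| Krylov methods | $3d$ | all LPSM matrices |
| Checked | $3d+1$ | all LPSM matrices |

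*In the flat model, every schedule with at most two passes fails.*

With $2d+1$ products, algorithm (4) also gives

$$\operatorname{dist}(\hat U,U_P)=\operatorname{dist}(U_A,U_P)+O_{\mathbb P}(n^{-1/2-1/(2d)}).$$

By Theorem 3.2(c), no smaller number of products matches the statistical error of the exact eigenvectors to first order throughout the model.

**Corollary 5.2.** *Suppose $1/n\ll\epsilon\ll n^{-1/2}$. One checked algorithm with $3d+1$ products succeeds for all such $\epsilon$, on all LPSM matrices satisfying Assumption 2.3. Every checked algorithm with fewer products fails in the flat model.*

The second term of (1) is at least of order $1/n$ when the first is small, so this is essentially the whole range of tolerances below the statistical error that (1) can meet. In the flat model, relaxing the tolerance within this range saves an optimal checked algorithm nothing. A saving of $d$ products is available. To obtain all of it one must give up exact evaluation of the residual and, for $d\ge2$, leave the Krylov class.

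**Remark 5.3.** We have not determined whether four passes and $2d+1$ products suffice when the spectrum of $P$ is unknown. For $d<k<2d$, our matching upper bound also requires equal, known eigenvalues. We make no claim about rounding error in (3) or (4).

## 6. Examples

We first construct four projections with sum $(2+1/d)I$. Such quadruples are known [12]. For $1\le j\le d$, put

$$(\alpha_j,\beta_j)=\begin{cases}\big(1-\tfrac{j-1}d,\ 1+\tfrac jd\big),&j\text{ odd},\\[2pt] \big(1+\tfrac jd,\ 1-\tfrac{j-1}d\big),&j\text{ even}.\end{cases}$$

Then $\alpha_j+\beta_j=2+1/d$. The pairs $(\alpha_{2i},\alpha_{2i+1})$ and $(\beta_{2i-1},\beta_{2i})$ have the form $(1+x,1-x)$, and each unpaired entry is $1$ or $2$.

The matrix $\operatorname{diag}(1+x,1-x)$ is the sum of the projections onto the two unit vectors $\big(\sqrt{(1+x)/2},\pm\sqrt{(1-x)/2}\big)$. So $\operatorname{diag}(\alpha)$ and $\operatorname{diag}(\beta)$ are each a sum of two projections. Taking traces shows that the four ranks add up to $2d+1$.

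The next table lists some schedules for $d=10$ in the flat model. The upper bounds on $L$ follow by taking traces or by testing a vector in the kernel of one projection. The half-integer values use three lines at angles of $60^\circ$ in each of five orthogonal planes.

| Schedule | Products | $L$ | Order of optimal error |
|---|---|---|---|
| $(10,5)$ | 15 | $1$ | $1$ |
| $(5,5,5)$ | 15 | $3/2$ | $n^{-1/4}$ |
| $(10,10,9)$ | 29 | $2$ | $n^{-1/2}$ |
| $(6,5,5,5)$ | 21 | $21/10$ | $n^{-11/20}$ |
| $(10,5,5,5)$ | 25 | $5/2$ | $n^{-3/4}$ |

## Appendix A. Proofs of results

### A.1. Preliminaries

Write $M=U_A\Lambda U_A^\top+\tilde U_A\tilde\Lambda\tilde U_A^\top$, with $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. Bounded independent noise satisfies $\|E\|\lesssim\theta$ [17, Corollary 4.4.8]. The Weyl and Davis–Kahan inequalities then give

$$\lambda_i\asymp\theta,\qquad\|\tilde\Lambda\|\lesssim1,\qquad\min_{W\text{ orthogonal}}\|U_A-U_PW\|\lesssim1/\theta. \tag{5}$$

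The entries of $E_1=U_P^\top EU_P$ are centered with bounded variance, so $\|E_1\|\lesssim1$.

If $P=\rho U_PU_P^\top$, then

$$\max_{i\le d}|\lambda_i(A)-\rho|\lesssim1. \tag{6}$$

Indeed, $\lambda_d(A)\ge\rho-\|E_1\|$ by the minimax principle. If a unit vector $x$ has component $y$ orthogonal to $U_P$, then

$$x^\top Ax\le\rho(1-|y|^2)+\|E_1\|+3\|E\||y|\le\rho+\|E_1\|+9\|E\|^2/(4\rho).$$

We use the following known result in both directions.

**Theorem A.1** ([1, Theorem 4.2]; complex case in [10]). *For vectors $\nu_1,\dots,\nu_r,\nu\in\mathbb R^d$, the following are equivalent.*

*(i) There are real symmetric matrices with spectra $\nu_1,\dots,\nu_r$ whose sum has spectrum $\nu$.*

*(ii) There are real matrices with singular values $e^{\nu_1},\dots,e^{\nu_r}$ whose product has singular values $e^\nu$.*

### A.2. Proofs of Theorems 3.1 and 3.2

All bounds below are uniform over deterministic algorithms, so we may fix the seed. By orthogonalizing and padding the queries, we may assume that $V_t=[Q_1,\dots,Q_t]$ has orthonormal columns. Put

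$$\Omega_t=I-V_tV_t^\top,\qquad D_t=V_t^\top U,\qquad\delta_t=\|\Omega_tU_A\|.$$

Let $s_1(t)\ge\dots\ge s_d(t)$ be the singular values of $\Omega_tU$. By (5),

$$|\delta_t-s_1(t)|\lesssim n^{-1/2}. \tag{7}$$

The transcript $AV_t$ determines $V_t$ and $Q_{t+1}$. Let $\mathcal F_t$ be the $\sigma$-field generated by $AV_t$ and $D_t$.

Let $p$ be the density of $E$. Its derivative in a symmetric direction $\Delta$ is $p\operatorname{tr}(R\Delta)$, where $R_{ii}=(f'/f)(E_{ii})$ and $R_{ij}=\frac12(f'/f)(E_{ij})$ for $i\ne j$. We set $f'/f=0$ where $f=0$; there $f'=0$ as well. We have

$$\mathbb E\|R\|^2\le Cn. \tag{8}$$

To see this, recall Seginer's theorem [15]: for a square matrix with i.i.d. centered entries, the expected squared norm is at most a constant times the expected largest squared row length. With finite fourth moments, the latter is $O(n)$. The strict upper triangle of $R$ is a conditional expectation of such a matrix, so Jensen's inequality bounds it. The diagonal is bounded by its Frobenius norm.

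**Lemma A.2.** *Fix $t$ and omit it from the notation. Put $X=\Omega U$ and $B=\Omega E\Omega$, and let $\mathcal N$ be the space of symmetric matrices that annihilate $V$. Then*

$$E=B+E_0-n(XD^\top V^\top+VDX^\top), \tag{9}$$

*where $E_0$ is $\mathcal F_t$-measurable. Given $\mathcal F_t$, the pair $(X,B)$ has density proportional to $p(E)$. The reference measure is the product of the uniform measure on $\{X:V^\top X=0,\ X^\top X=I-D^\top D\}$ and Lebesgue measure on $\mathcal N$. For large $n$, $X$ has rank $d$ almost surely.*

*Proof.* The matrices with the same transcript as $A$ form the affine space $A+\mathcal N$. On this space the next query is constant. The next answer is therefore an affine function, and its level sets are the affine spaces of the next pass. By induction and Fubini's theorem, Lebesgue measure on the symmetric matrices is a mixture of the Lebesgue measures on these spaces. The mixing measure does not involve $U$.

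Hence, given the transcript, $(U,A)$ has density proportional to $p(A-nUU^\top)$ with respect to uniform measure times Lebesgue measure on the affine space. This also proves the rank claim.

For fixed $U$, the map $A\mapsto B$ is a translation of that space onto $\mathcal N$. The transcript determines $A-\Omega A\Omega$, and substituting $U=VD+X$ gives (9). Finally, if $U$ is uniform, then $X$ given $D$ is uniform on the stated set. ∎

Define

$$H_t=(U^\top\Omega_tU)^{-1},\qquad J_t=H_t-I+n^{-2}I.$$

Then $J_0=n^{-2}I$, and $J_t$ has eigenvalues $s_i(t)^{-2}-1+n^{-2}$. The next lemma says that one pass enlarges $J_t$ by a factor of order at most $n$, in at most $b_{t+1}$ directions.

**Lemma A.3.** *The matrix $J_{t+1}-J_t$ is positive semidefinite of rank at most $m=b_{t+1}$. For large $n$,*

$$\mathbb E[J_{t+1}-J_t\mid\mathcal F_t]\preceq(4mn+16\kappa_t)J_t,\qquad\kappa_t=\mathbb E[\|R\|^2\mid\mathcal F_t].$$

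*Proof.* All expectations in this proof are conditional on $\mathcal F_t$. Write $Q=Q_{t+1}$, and identify the range of $\Omega$ with $\mathbb R^N$. For any $X\in\mathbb R^{N\times d}$ of full rank, put

$$H=(X^\top X)^{-1},\qquad\Phi=HX^\top Q,\qquad Z=Q-X\Phi,\qquad\Gamma=Z^\top Z=Q^\top Z.$$

Since $H_{t+1}^{-1}=X^\top X-X^\top QQ^\top X$, the Woodbury identity gives

$$J_{t+1}-J_t=\Phi\Gamma^{-1}\Phi^\top. \tag{10}$$

This proves the first claim.

Fix $w\in\mathbb R^d$, and put $a=\Phi^\top w$ and $h=w^\top Hw$. Let $z_j$ be the $j$th column of $Z$, and let $\partial_j$ denote differentiation along the vector field $X\mapsto z_jw^\top$. Because $X^\top z_j=0$, we have $\partial_j(X^\top X)=0$.

A variation $\dot X$ changes $z_j$ by

$$-(I-XHX^\top)\dot X\Phi e_j-XH\dot X^\top z_j.$$

Take $\dot X=e_iw^\top$ and sum the $i$th coordinates over $i$. The second term contributes $-z_j^\top XHw=0$, so the field has divergence $-(N-d)a_j$. Consequently, for $C^1$ functions $\phi$,

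$$\int\partial_j\phi=(N-d)\int a_j\phi, \tag{11}$$

with respect to uniform measure on any nonsingular level set of $X^\top X$. To obtain (11), integrate by parts in $\mathbb R^{N\times d}$ against a smooth cutoff $\chi(X^\top X)$, which $\partial_j$ annihilates. Then let $\chi$ concentrate at the chosen level.

Fix $\eta>0$, and put $\psi=(\Gamma+\eta I)^{-1}a$ and $\tau^2=a^\top\psi$. Note that $|Z\psi|^2=\psi^\top\Gamma\psi\le\tau^2$. Direct differentiation gives

$$\partial_ja=h\Gamma e_j,\qquad\partial_j\Gamma=-\Gamma e_ja^\top-ae_j^\top\Gamma.$$

Therefore

$$\sum_j\partial_j\psi_j=(h+\tau^2)\operatorname{tr}\big((\Gamma+\eta I)^{-1}\Gamma\big)+\psi^\top\Gamma\psi\le mh+(m+1)\tau^2.$$

By (9),

$$\sum_j\psi_j\,\partial_jp(E)=-2n\,p(E)\,(Z\psi)^\top RVDw\le2n\,p(E)\,\tau\|R\||Dw|.$$

Apply (11) to $\phi=\psi_jp(E)$, sum over $j$, and integrate over $B$. Lemma A.2 and the Cauchy–Schwarz inequality give

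$$(N-d-m-1)\,\mathbb E\tau^2\le mh+2n|Dw|\sqrt{\kappa_t\,\mathbb E\tau^2}.$$

Here $\mathbb E\tau^2$ is finite because $\eta>0$. For large $n$ the coefficient on the left is at least $n/2$, so

$$\mathbb E\tau^2\le4mh/n+16\kappa_t|Dw|^2.$$

As $\eta\downarrow0$, $\tau^2$ increases to $w^\top(J_{t+1}-J_t)w$ by (10). The lemma follows from $H\preceq n^2J_t$ and $D^\top D=I-H^{-1}\preceq H-I\preceq J_t$. ∎

**Lemma A.4.** *For every schedule $b$ with $r$ passes,*

$$s_1(r)^{-2}-1\lesssim n^{L(b)-2}.$$

*For an algorithm with $k$ products, $\det J_k\lesssim n^{k-2d}$.*

*Proof.* Starting from $F_0=I$, define

$$K_{t+1}=(n^2F_t^{-\top}J_{t+1}F_t^{-1})^{1/2},\qquad F_{t+1}=K_{t+1}F_t.$$

Then $F_t^\top F_t=n^2J_t$, and $K_{t+1}^2$ has the same eigenvalues as $J_t^{-1}J_{t+1}$. By Lemma A.3, $\log K_t$ is positive semidefinite of rank at most $\min(b_t,d)$. That lemma and (8) also give $\mathbb E\operatorname{tr}(K_t^2-I)\le Cn$. Hence $\bar K=\max_t\|K_t\|\lesssim\sqrt n$. When each $b_t=1$, this proves the determinant bound.

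By Theorem A.1, $\log\sigma_d(F_r)$ is the least eigenvalue of a sum of symmetric matrices with the same spectra as the $\log K_t$. The $t$th summand is at most $\log\bar K$ times a projection of rank $\min(b_t,d)$. Thus $\sigma_d(F_r)\le\bar K^{L(b)}$, and so $n^2\lambda_{\min}(J_r)\lesssim n^{L(b)}$. ∎

Lemma A.4 concerns the planted subspace. The next lemma lets us bound the distance to $U_A$ below the statistical error.

**Lemma A.5.** *For every pass, $\delta_{t+1}\gtrsim\delta_t/\sqrt n$.*

*Proof.* Regard the columns $q_1,\dots,q_m$ of $Q=Q_{t+1}$ as submitted one at a time. Let $\mathcal L_j$ be the span of the columns of $U$, $V_{t+1}$ and $AV_t$, together with $Aq_1,\dots,Aq_{j-1}$. Let $y$ be the projection of $Eq_j$ onto $\mathcal L_j^\perp$, a space of dimension $N'=n-O(1)$.

Condition on $U$ and on the transcript before $q_j$. This fixes $\mathcal L_j$. By Lemma A.2, $E$ then has density proportional to $p$ on an affine space. For $e\in\mathcal L_j^\perp$, the direction $eq_j^\top+q_je^\top$ is parallel to that space, and it moves $y$ by $e$. Integrate the field $y/(|y|^2+\eta)$ by parts in these directions to get

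$$(N'-2)\,\mathbb E\frac1{|y|^2+\eta}\le2\,\mathbb E\frac{\|R\|}{(|y|^2+\eta)^{1/2}}.$$

Apply the Cauchy–Schwarz inequality, remove the conditioning, and let $\eta\downarrow0$. By (8), $\mathbb E|y|^{-2}\le C/n$. Thus $|y|\gtrsim\sqrt n$.

Let $T$ be the projection onto $\mathcal L_1^\perp$. The matrix $TAQ=TEQ$ has norm $\lesssim\sqrt n$. Its Gram–Schmidt residuals are the $m$ vectors $y$ just considered, so the product of its singular values is $\gtrsim n^{m/2}$. Hence $\sigma_m(TAQ)\gtrsim\sqrt n$.

Write $U_A=V_tV_t^\top U_A+QQ^\top U_A+\Omega_{t+1}U_A$, and apply $T$ to $AU_A=\theta U_A\Lambda$. Since $T$ annihilates $V_{t+1}$ and $AV_t$,

$$(TAQ)\,Q^\top U_A=\theta\,T\Omega_{t+1}U_A\Lambda-TA\Omega_{t+1}U_A.$$

The right side has norm at most $2\|A\|\delta_{t+1}$. Therefore $\|Q^\top U_A\|\lesssim\sqrt n\,\delta_{t+1}$. Finally, $\delta_t\le\|Q^\top U_A\|+\delta_{t+1}$. ∎

*Proof of Theorem 3.1.* Append a pass of width $d$ so that the span of the queries contains $\hat U$. This increases $L=L(b)$ by one, and it ensures

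$$\operatorname{dist}(\hat U,U)\ge s_1(r+1),\qquad\operatorname{dist}(\hat U,U_A)\ge\delta_{r+1}.$$

Suppose $1\le L<2$. Lemma A.4, applied to the extended schedule, gives $s_1(r+1)\gtrsim n^{-(L-1)/2}\gg n^{-1/2}$. The claim follows from (7).

Suppose $2\le L<3$. Lemma A.4, applied to $b$, gives $s_1(r)\gtrsim n^{-(L-2)/2}\gg n^{-1/2}$. By (7), the same lower bound holds for $\delta_r$. Lemma A.5 then gives $\delta_{r+1}\gtrsim n^{-(L-1)/2}$. ∎

*Proof of Theorem 3.2.* For $k<3d$, part (a) follows from Theorem 3.1, since $1\le L(1,\dots,1)\le k/d$.

We next show that

$$\delta_{3d}\gtrsim n^{-1/2}. \tag{12}$$

It suffices to work on the event $\delta_{3d}\le n^{-1/2}$. There $s_1(3d)\lesssim n^{-1/2}$ by (7). The matrices $\Omega_{3d-1}U$ and $\Omega_{3d}U$ differ by rank one, so $s_i(3d-1)\lesssim n^{-1/2}$ for $i\ge2$. Thus $d-1$ eigenvalues of $J_{3d-1}$ are $\gtrsim n$.

Lemma A.4 gives $\det J_{3d-1}\lesssim n^{d-1}$, so the remaining eigenvalue is $\lesssim1$. Hence $s_1(3d-1)\gtrsim1$, and $\delta_{3d-1}\gtrsim1$ by (7). Lemma A.5 now gives (12).

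Part (b) follows from (12) after padding to $3d$ queries. For part (a) with $k\ge3d$, start from (12). Apply Lemma A.5 to each of the remaining $k-3d$ products, and once more to an appended pass containing $\hat U$.

For (c), pad to $2d$ queries and append the columns of $\hat U$ as $d$ further single queries. Let $\mathcal E=\{|U^\top Q_1|^2\le\eta/n\}$. Its probability tends to $\mathbb P(\chi_d^2\le\eta)>0$. On $\mathcal E$ we have $\det J_1/\det J_0\le2\eta n$ for large $n$.

The event $\mathcal E$ is independent of $E$ and belongs to $\mathcal F_t$ for $t\ge1$. By Lemma A.3 and (8), each later ratio $\det J_{t+1}/\det J_t$ has mean at most $Cn$ given $\mathcal E$. So, with conditional probability at least $1/2$, $\det J_{3d}\le C'\eta n^d$, where $C'$ does not depend on $\eta$. In that case

$$\operatorname{dist}(\hat U,U)^{-2}\le1+(C'\eta)^{1/d}n.$$

Choose $\eta$ small in terms of $K$. ∎

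### A.3. Proof of Theorem 3.3

There are finitely many choices of depths, so we may fix one. Scale the $g_i$ to have covariance $I/n$, and let $\mathcal K$ have columns $M^jg_i$, $0\le j\le k_i$.

Given $A$, the Gram matrix of $\tilde U_A^\top\mathcal K$ has entries with means $\mathbf 1_{i=i'}\,n^{-1}\operatorname{tr}\tilde\Lambda^{j+j'}$ and variances $\lesssim1/n$. By the semicircle law, interlacing and (5), it converges in probability to a block diagonal matrix. The blocks are moment matrices of a semicircle distribution, and so are positive definite. Hence $\sigma_{\min}(\tilde U_A^\top\mathcal K)\gtrsim1$.

By (6), $\Lambda^{-1}=\theta^{-1}I+\Delta$ with $\|\Delta\|\lesssim\theta^{-3}$. Put $\xi_i=U_A^\top g_i$, so that $|\xi_i|\lesssim1/\theta$. The columns of $U_A^\top\mathcal K$ are

$$\Lambda^j\xi_i=\Lambda^{k_i}(\theta^{-1}I+\Delta)^{k_i-j}\xi_i.$$

Each is a combination, with bounded coefficients, of the vectors $\Lambda^{k_i}\Delta^l\xi_i$. Those with $l\ge\lfloor k_i/3\rfloor$ have length $\lesssim\theta^{k_i-3l-1}\le\theta$. The others number at most $\sum_i\lfloor k_i/3\rfloor\le d-1$. Therefore $\sigma_d(U_A^\top\mathcal K)\lesssim\theta$.

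Write $\hat U=\mathcal KW$ and $\delta=\operatorname{dist}(\hat U,U_A)$. Then $\delta=\|\tilde U_A^\top\mathcal KW\|\gtrsim\|W\|$, while

$$\sqrt{1-\delta^2}=\sigma_d(U_A^\top\mathcal KW)\lesssim\theta\|W\|.$$

It follows that $\delta\gtrsim1/\theta$. ∎

### A.4. Proof of Theorem 4.1

Put $x_0=\rho/\theta$ and $L=L(b)$. Multiply the optimal projections in (2) by $\log x_0$ and apply Theorem A.1. We obtain real matrices whose product has least singular value $x_0^L$. The $t$th factor has $\min(b_t,d)$ singular values equal to $x_0$, and the rest equal to $1$.

By successive polar decompositions, move all orthogonal factors to the right end of the product. This gives projections $\Pi_t$ of the required ranks such that

$$F(x)=(I-\Pi_1+x\Pi_1)\cdots(I-\Pi_r+x\Pi_r)$$

satisfies $\|F(x_0)^{-1}\|=x_0^{-L}$. Use these projections in (3).

For $x\ge1$, each inverse factor $I-\Pi_t+x^{-1}\Pi_t$ is a contraction. Telescoping and (6) give

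$$\|F(\lambda_i)^{-1}\|\le x_0^{-L}+r\,|\lambda_i^{-1}-x_0^{-1}|\lesssim\theta^{-L}+\theta^{-3}\lesssim\theta^{-L}.$$

Let $u_i$ be the $i$th column of $U_A$. The $i$th row of $U_A^\top Y_r$ is $u_i^\top GF(\lambda_i)$. Given $A$, these rows are independent Gaussian vectors, each with standard deviation $\gtrsim\theta^{L-1}$ in every direction. So each row is at distance $\gtrsim\theta^{L-1}$ from the span of the others. The columns of the inverse matrix have lengths reciprocal to these distances. Hence

$$\sigma_d(Y_r)\ge\sigma_d(U_A^\top Y_r)\gtrsim\theta^{L-1}.$$

On the other hand, $\|\tilde U_A^\top Y_r\|\le(1+\|\tilde\Lambda\|)^r\|G\|\lesssim1$. Thus $\operatorname{dist}(\hat U,U_A)\lesssim\theta^{1-L}$. By (6), $\|A\hat U-\rho\hat U\|\lesssim1+n\theta^{1-L}$, which is the required residual bound because $L\le3$. ∎

### A.5. Proof of Theorem 4.2

We first show how to extract eigenpairs without further products. The eigenvalue estimate is of Nyström type.

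**Lemma A.6.** *Let $A$ be an LPSM matrix, and let $\varepsilon\le1/\theta$. Suppose that $X$ and $Y=MX$ are known, with $\|\tilde U_A^\top X\|\lesssim1$ and $\sigma_d(Y)\gtrsim1/\varepsilon$. Then one can compute an output of accuracy $\varepsilon$ whose columns lie in the range of $Y$.*

*Proof.* Let $\hat U\hat\Sigma\hat V^\top$ be the rank-$d$ truncated singular value decomposition of $Y$, and put $B=X\hat V\hat\Sigma^{-1}$. Then $MB=\hat U$ and $\|\tilde U_A^\top B\|\lesssim\varepsilon$. Hence $\|\tilde U_A^\top\hat U\|\lesssim\varepsilon$, and $\hat U=U_AW+O_{\mathbb P}(\varepsilon)$ for some orthogonal $W$.

The matrix $B^\top\hat U=B^\top MB$ is symmetric. Since $U_A^\top B=\Lambda^{-1}U_A^\top\hat U$,

$$B^\top\hat U=W^\top\Lambda^{-1}W+O_{\mathbb P}(\varepsilon/\theta+\varepsilon^2).$$

As $\varepsilon\le1/\theta$, the matrix $\hat S=\theta(B^\top\hat U)^{-1}$ equals $\theta W^\top\Lambda W+O_{\mathbb P}(n\varepsilon)$. Therefore $\|A\hat U-\hat U\hat S\|\lesssim n\varepsilon$ and $\|\hat S^{-1}\|\lesssim1/n$. Rotate $\hat U$ to make $\hat S$ diagonal. ∎

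*Proof of Theorem 4.2(a).* Put $\ell=(k-d)/d\ge1$, so that $n\gamma^2=n^\ell$. Write $S_t=U_A^\top Y_t$ and $Z_t=\tilde U_A^\top Y_t$.

By (4), $|\tilde U_A^\top x_t|\le\|Z_t\||\xi_t|$ and $|x_t|\le\gamma|\xi_t|$. Induction and (5) give

$$\|Z_t\|\lesssim1,\qquad|\tilde U_A^\top x_t|\lesssim1,\qquad\|S_t\|^2\lesssim n^\ell. \tag{13}$$

Let $\mu_1\ge\dots\ge\mu_d$ be the eigenvalues of $S_tS_t^\top$. Put $\pi_j(t)=\mu_1\cdots\mu_j$ and $\pi_0(t)=1$. Since $S_0=\Lambda U_A^\top G$ and $\theta U_A^\top G$ is a standard Gaussian matrix, $\pi_j(0)\gtrsim1$.

Given $A$ and the past, $U_A^\top x_t$ is a centered Gaussian vector. Because $\gamma\ge1$, its covariance satisfies

$$S_t(I+\gamma^{-2}S_t^\top S_t+\gamma^{-2}Z_t^\top Z_t)^{-1}S_t^\top\succeq\frac{S_t(I+\gamma^{-2}S_t^\top S_t)^{-1}S_t^\top}{1+\|Z_t\|^2}.$$

So the covariance of the new column $y=\Lambda U_A^\top x_t$ has $j$th eigenvalue $\gtrsim n\min(\mu_j,\gamma^2)$.

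Let $y_\perp$ be the component of $y$ orthogonal to the leading $j-1$ eigenvectors of $S_tS_t^\top$. By the minimax principle, some unit vector orthogonal to those eigenvectors has variance at least this $j$th eigenvalue. Hence $|y_\perp|^2\gtrsim n\min(\mu_j,\gamma^2)$.

The matrix $S_{t+1}S_{t+1}^\top$ dominates the sum of $yy^\top$ and the leading rank-$(j-1)$ part of $S_tS_t^\top$. The $j$ leading eigenvalues of that sum have product $\pi_{j-1}(t)|y_\perp|^2$. Thus

$$\pi_j(t+1)\gtrsim\min\{n\,\pi_j(t),\ n^\ell\,\pi_{j-1}(t)\}.$$

Since $\ell\ge1$, induction on $t$ gives $\pi_j(t)\gtrsim n^{\min(t,\,j\ell)}$.

At $t=k-d=d\ell$ we have $\pi_d\gtrsim n^{d\ell}$, while $\mu_1\lesssim n^\ell$ by (13). Therefore $\mu_d\gtrsim n^\ell$. Apply Lemma A.6 with $X=[G,x_0,\dots,x_{k-d-1}]$ and $\varepsilon=n^{-\ell/2}$. ∎

For part (b) we need the noise to separate the leading eigenvalues.

**Lemma A.7.** *If an LPSM matrix satisfies Assumption 2.3, then $\lambda_i(A)-\lambda_{i+1}(A)\gtrsim1$ for $i<d$.*

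*Proof.* Write $P=USU^\top$ with $U=U_P$. Put $Z=(I-UU^\top)EU$, $\Gamma=Z^\top Z$ and $Y=U+ZS^{-1}$. Then

$$AY-YS=UE_1+EZS^{-1}=O_{\mathbb P}(1),\qquad Y^\top Y=I+S^{-1}\Gamma S^{-1}.$$

The first identity and (5) give $\|\tilde U_A^\top Y\|\lesssim1/n$. Let $\bar Y=Y(Y^\top Y)^{-1/2}$. The singular values of $U_A^\top\bar Y$ are $1+O_{\mathbb P}(n^{-2})$, so $\bar Y^\top A\bar Y$ has eigenvalues $\lambda_i(A)+O_{\mathbb P}(1/n)$. Expanding,

$$\bar Y^\top A\bar Y=S+E_1+\tfrac12(S^{-1}\Gamma+\Gamma S^{-1})+O_{\mathbb P}(n^{-1/2}).$$

A convex function of independent bounded variables with bounded Lipschitz constant has bounded variance [4, Theorem 3.17]. Apply this to $|Eu|$ for fixed unit vectors $u$, and polarize. It follows that $\Gamma=U^\top E^2U-E_1^2$ is within $O_{\mathbb P}(\sqrt n)$ of a deterministic matrix. So the leading eigenvalues of $A$ are within $O_{\mathbb P}(n^{-1/2})$ of those of $B_n+E_1$, for some deterministic symmetric $B_n$.

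The matrix $E_1$ is a sum of independent, uniformly small terms, and it has bounded covariance. For symmetric $F$, Assumption 2.3 gives

$$\operatorname{Var}\operatorname{tr}(FE_1)\ge c\sum_{i\ne j}(UFU^\top)_{ij}^2=(c-o(1))\|F\|_F^2.$$

By Lindeberg's theorem, every subsequence has a further subsequence along which $E_1$ converges in law to a Gaussian symmetric matrix $\Xi$ with a density. By Skorokhod coupling and Weyl's inequality, it suffices to show that

$$\sup_B\mathbb P[B+\Xi\text{ has two eigenvalues within }\eta]\to0\quad\text{as }\eta\to0,$$

where $B$ ranges over symmetric matrices.

This event puts $\Xi$ within distance $\eta$ of the zero set of $F\mapsto\operatorname{disc}(B+F)$, a nonzero polynomial of degree at most $d(d-1)$. By Wongkew's theorem [18], the $\eta$-neighborhood of such a zero set has volume $O(\eta)$ inside a fixed ball. The constant depends only on the degree, the dimension and the radius. Since $\Xi$ has a bounded density, we may let $\eta\to0$ and then enlarge the ball. ∎

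*Proof of Theorem 4.2(b).* Take $g\sim N(0,I/n)$ and $X=[g,Mg,\dots,M^{k-1}g]$. Then $\|\tilde U_A^\top X\|\lesssim1$.

The last $d$ columns of $U_A^\top MX$, in reverse order, form the matrix

$$\operatorname{diag}(\lambda_i^k\,u_i^\top g)\cdot(\lambda_i^{-j})_{1\le i\le d,\ 0\le j<d}.$$

The diagonal entries have size $\gtrsim\theta^{k-1}$. By Lemma A.7, the nodes $\lambda_i^{-1}$ are separated by $\gtrsim\theta^{-3}$. Lagrange interpolation then shows that the inverse Vandermonde matrix has norm $\lesssim\theta^{3(d-1)}$. Hence

$$\sigma_d(MX)\gtrsim\theta^{k-3d+2}=1/\varepsilon_k,$$

and Lemma A.6 applies. ∎

### A.6. Proofs of Theorem 5.1 and Corollary 5.2

We first recall from [2] why (1) with $\epsilon\ll n^{-1/2}$ forces $\operatorname{dist}(\hat U,U_A)\lesssim\epsilon$. Each diagonal entry $\hat s$ of $\hat S$ satisfies $|\hat s|\ge1/\epsilon\gg\sqrt n$. It also lies within $\epsilon\|A\|\ll\sqrt n$ of the spectrum of $A$. By (5), $\hat s\asymp n$. The corresponding column $\hat u$ therefore satisfies $|\tilde U_A^\top\hat u|\lesssim\epsilon$.

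So any algorithm with $\operatorname{dist}(\hat U,U_A)\gtrsim n^{-1/2}$ fails. The lower bounds now follow:

- Theorem 3.2(a) with $k=2d$ covers unrestricted and four-pass algorithms.
- Theorem 3.3 covers Krylov methods.
- Theorem 3.2(b) covers checked algorithms, in both the theorem and the corollary.
- A three-pass schedule with fewer than $3d$ products has some $b_t<d$. Enlarge the other two widths to at least $d$. The new schedule has $L=2$, so Theorem 3.1 applies. The same argument with $b_t=0$ covers two passes.

For the upper bounds, note that accuracy $\varepsilon$ implies success whenever $\epsilon\gg\max(\varepsilon,1/n)$.

- Theorem 4.2(a) with $k=2d+1$ gives the unrestricted algorithm. Multiplying its output by $A$ gives a checked algorithm with $3d+1$ products.
- Theorem 4.1, with the schedule of Section 6 and $L=2+1/d$, gives the four-pass algorithm.
- Lemma A.6 with $X=M^2G$ gives accuracy $1/n$, since $\sigma_d(M^3G)\gtrsim\theta^2$. This is a Krylov method with three passes and $3d$ products.

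For the corollary, run Theorem 4.2(b) with $k=3d$, and then query $M^{3d}g$. The output has accuracy $1/n$. Its columns lie in the span of $Mg,\dots,M^{3d}g$, all of which have now been queried. ∎
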